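# Relative sparsity over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative sparsity seeks a treatment policy that differs from the standard of care in a few coefficients. Existing inference assumes a fixed number of stages and a logistic standard of care that is the same at every stage. We remove these restrictions and ask how many patients are needed to learn such a change and certify it. The dynamics are arbitrary, and the standard of care may be a different unknown member of a given model at each of $T$ stages. The answer is governed by the dimension of the one-stage model at resolution $T^{-1/2}$. For every bounded, convex, symmetric model, a number of patients polylogarithmic in $T$ suffices if and only if this dimension is polylogarithmic. We obtain nearly matching bounds for analytic and Hölder models, and these hold whether or not the standard of care is stationary. For the logistic model with $K$ covariates and $n$ patients, the minimax error over long horizons has exact order $\sqrt{K\log\log T/n}$. In contrast, writing out a complete policy that approaches the value of the standard of care can require order $KT$ patients.

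## 1 Introduction

A new treatment policy is easier to justify when it can be described as a small edit to current practice. Weisenthal, Thurston and Ertefaie (2023a) formalized this as relative sparsity. They later added a Trust Region Policy Optimization (TRPO) penalty and derived asymptotic inference (Weisenthal et al., 2023b; see also Weisenthal, 2026). Their theory leaves the dynamics unrestricted. However, it fixes the horizon and takes the behavioral policy, which represents the standard of care, to be stationary and logistic. They name both behavioral assumptions as targets for future work.

Relaxing these assumptions is difficult when there are many stages. A change of size $T^{-1/2}$ in the log odds at each stage can move the value by a constant. When such a change is evaluated by weighting, noise in the fitted treatment probabilities averages out over the stages, but bias is multiplied by $\sqrt T$. By this accounting, even a bias of order $1/n$ calls for $n\gg\sqrt T$.

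The closest causal work concerns incremental interventions, which also multiply the odds of treatment (Kennedy, 2019). Kim, Kennedy and Naimi (2021) give inference under rate conditions on the nuisance estimates, while their growing-horizon analysis uses a known, constant propensity score. Lai and Wager (2026) study infinitesimal policy changes, and Wolf, Mitra and Ertefaie (2026) use tilting to stabilize weights over many stages. Horizon-free guarantees for behavior cloning depend on the complexity of the whole policy class (Foster, Block and Misra, 2024), which grows linearly in $T$ without stationarity. Accumulating bias is also the incidental parameter problem, with stages as strata. In that setting, orthogonalization to order $q$ permits $o(n^q)$ strata of size $n$ (Bonhomme, Jochmans and Weidner, 2024; see also Dhaene and Weidner, 2023).

We make four contributions. First, for any behavioral model, we bound the error of estimating the value and the TRPO objective uniformly over the trust region. The bound needs no condition on the covariate distribution or the dynamics, and it gives post-selection inference without sample splitting. Second, we prove a lower bound that holds even under stationarity, and we characterize the convex, symmetric models for which long horizons are inexpensive. Third, we find the exact long-horizon rate in the logistic model. At a fixed small accuracy and for large $T$, the results are as follows.

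| Model for the log odds at one stage | Patients needed | Precision |
|---|---|---|
| Linear in $K$ covariates | $K\log\log T$ | constant factors |
| Analytic in $m$ covariates | $(\log T)^m$ | powers of $\log\log T$ |
| $\kappa$-Hölder in $m$ covariates | $T^{m/(2\kappa)}$ | powers of $\log T$ |

Fourth, we show that these savings depend on stating the policy relative to current practice. This gives a statistical reason for a formulation that was proposed for interpretability.

Several of our tools have a history. The fitted probabilities combine conditioning on an exactly or approximately sufficient statistic (Rosenbaum, 1984; Barber and Janson, 2022) with the projection idea of Waterman and Lindsay (1996). We bound their variance by an offset maximal inequality, as in Liang, Rakhlin and Sridharan (2015). The first lower bound uses strata observed only once (Robins and Ritov, 1997) and moment matching (Wu and Yang, 2019; Zeng et al., 2024).

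## 2 Notation

Subscripts $0$ and $n$ mark estimands and estimators, and $E_n$ is the average over patients. We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the elementwise product, and $e_j$ for the $j$th unit vector. Throughout, $n,T\ge3$. The positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on the trust region radius $B$.

## 3 Background

### 3.1 The decision process

We observe $n$ independent, identically distributed trajectories. Let $H_t$ be a patient's full history before the binary action $A_t$, for $t=1,\dots,T$, and let $R$ be the total return. The state $S_t$ and the covariates $X_t\in\mathbb R^K$ are functions of $H_t$. The behavioral policy is
$$\pi_t=P(A_t=1\mid H_t)=\operatorname{expit}\{\eta_t(S_t)\},$$
where $\eta_1,\dots,\eta_T$ are unknown members of a class $\mathcal F$. We call it *stationary* if they are all equal.

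The suggested policy indexed by $\theta\in\mathbb R^K$ has log odds
$$\eta_t(S_t)+f_t,\qquad f_t=\theta^\top X_t/\sqrt T .$$
Its value $V_0(\theta)$ is its expected return. The standard of care is $\theta=0$, and relative sparsity means that $\theta$ is sparse.

The *logistic model* has $S_t=X_t$ and $\mathcal F=\{s\mapsto b^\top s:\|b\|_\infty\le1\}$. Its stationary version corresponds to the setting of Weisenthal et al. (2023b), with $\theta=\sqrt T(\beta-b_0)$.

### 3.2 The trust region

Put $\psi(f,\pi)=\log(1-\pi+\pi e^f)-\pi f$. The importance ratio of a trajectory and the Kullback–Leibler divergence are
$$r(\theta)=\exp\sum_t\{f_t(A_t-\pi_t)-\psi(f_t,\pi_t)\},\qquad KL_0(\theta)=E\sum_t\psi(f_t,\pi_t).$$
We have $V_0(\theta)=E\{Rr(\theta)\}$. The relative sparsity objective is
$$W_0(\theta)=V_0(\theta)-\gamma KL_0(\theta)-\lambda\|\theta\|_1 .$$
When $R\in[0,1]$, every maximizer satisfies $\|\theta\|_1\le1/\lambda$. We therefore work on $\Theta=\{\theta:\|\theta\|_1\le B\}$ for a fixed $B>0$.

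The scale $T^{-1/2}$ is forced by the arbitrary dynamics. To see this, take $\pi_t=1/2$, $X_t=1$ and $1\ll\theta\le\sqrt T$. The event $\sum_t(A_t-1/2)>\theta\sqrt T/8$ is then nearly certain under the suggested policy. Its behavioral probability is at most $\exp(-\theta^2/32)$. Learning the return on this event takes exponentially many patients, even with a known behavioral policy.

## 4 Methodological contributions

### 4.1 The size of a behavioral model

Let $d(\delta)$ be the smallest dimension of a linear space of measurable functions that approximates every member of $\mathcal F$ to within $\delta$ in supremum norm. Let $\mathrm{sh}(\delta)$ be the largest $N$ for which there are $N$ states on which $\mathcal F$ realizes every vector in $\{-\delta,\delta\}^N$. These are an inverse Kolmogorov width and a version of the fat-shattering dimension. Either may be infinite.

### 4.2 Nearly unbiased fitted probabilities

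Fix a subspace $U\subset\mathbb R^N$, a bound $\Lambda\ge1$ and a degree $D\ge1$. Let $\Pi$ be the orthogonal projection onto $U$, and define the seminorm
$$\|a\|_*=\max\{u^\top a:u\in U,\ \|u\|_\infty\le2\Lambda\}.$$
We construct a map $p:\{0,1\}^N\to\mathbb R^N$ in two steps.

1. Proceeding greedily in lexicographic order, choose a maximal set of centers in $\{0,1\}^N$ whose pairwise $\|\cdot\|_*$ distances exceed 1. Assign each $a$ to the first center within distance 1. This partitions $\{0,1\}^N$ into cells.
2. Within each cell, regress each coordinate $a_i$ on the polynomials in $\Pi a$ of degree at most $D$. Use unweighted least squares over all points of the cell, and call the fitted value $p_i(a)$.

The regression runs over possible action vectors, and the result is then evaluated at the observed one. Within a cell, every likelihood with bounded log odds in $U$ is almost a polynomial, so the residuals have mean almost zero. We will show that the variance grows only with $\log D$.

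## 5 Estimation

### 5.1 Behavioral policy

Choose $\delta\in[0,1/n]$ with $d(\delta)<\infty$, together with an approximating space of that dimension. At stage $t$, let $U\subset\mathbb R^n$ consist of the evaluations of this space at $S_{1,t},\dots,S_{n,t}$. Apply Section 4.2 with $D=\lceil\log_2(nT)\rceil$ and with $\Lambda$ a bound on $\mathcal F$. Set $p_t=p(A_{1,t},\dots,A_{n,t})$, and let $\bar p_{i,t}$ be $p_{i,t}$ clipped to $[0,1]$.

### 5.2 Value and relative sparsity objective

Set
$$\varepsilon=\sqrt{\frac{\{K+d(\delta)\}\log(n\Lambda\log T)}{n}}+\delta\sqrt T. \tag{1}$$
Patient $i$ receives the truncated weight
$$w_{n,i}(\theta)=\min\Big[\varepsilon^{-1},\ \exp\sum_t\{f_{i,t}(A_{i,t}-p_{i,t})-\psi(f_{i,t},\bar p_{i,t})\}\Big].$$
The estimators are
$$V_n(\theta)=\frac{E_n\{Rw_n(\theta)\}}{E_nw_n(\theta)},\qquad KL_n(\theta)=E_n\sum_t\psi(f_t,\bar p_t), \tag{2}$$
and $W_n(\theta)=V_n(\theta)-\gamma KL_n(\theta)-\lambda\|\theta\|_1$.

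## 6 Theory

### 6.1 Assumptions

**Assumption 1.** Consistency, no interference, and sequential randomization given $H_t$ hold.

**Assumption 2.** We have $R\in[0,1]$ and $X_t\in[-1,1]^K$.

**Assumption 3.** Each $\eta_t$ belongs to a known class $\mathcal F$ of measurable functions bounded in absolute value by $\Lambda\ge1$.

The first assumption gives $V_0$ its causal meaning. We assume nothing further about the transitions, the return, or the relation between different $\eta_t$.

Define the minimax regret
$$\mathcal R(n,T)=\inf_{\theta_n}\ \sup\ E\Big\{\max_\Theta V_0-V_0(\theta_n)\Big\}.$$
The infimum is over estimators with values in $\Theta$, and the supremum is over laws that satisfy the assumptions. Let $\mathcal R_{\rm stat}\le\mathcal R$ be the same quantity with the supremum restricted to stationary behavioral policies.

### 6.2 Preliminary results

**Lemma 1.** *Let $\dim U\le d$, where $d\ge1$. Let $A_1,\dots,A_N$ be independent binary variables with log odds $\eta\in\mathbb R^N$. Suppose that some $u\in U$ has $\|u\|_\infty\le2\Lambda$ and $\|\eta-u\|_1\le1$. Put $\xi=p(A)-\operatorname{expit}(\eta)$. Then, for an absolute constant $C$:*

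*(i) $\|E\xi\|\le C(\|\eta-u\|+2^{-D}\sqrt N)$;*

*(ii) $E(v^\top\xi)^2\le C\|v\|^2$ for every $v\in\mathbb R^N$;*

*(iii) $E\|\xi\|^2\le Cd\log(2N\Lambda D)$.*

*Proof.* See Appendix A.1.

The next lemma carries such bounds through the horizon. Let $\mathcal G_t=\sigma(H_{1,t},\dots,H_{n,t})$ and $\xi_t=(p_{i,t}-\pi_{i,t})_{i\le n}$.

**Lemma 2.** *Let $p_t$ be any function of the stage-$t$ states and actions, and let $\varepsilon>0$ be any number with $n\varepsilon^2\ge K\log n$. Suppose that, for every $t$,*
$$\|E(\xi_t\mid\mathcal G_t)\|\le C_0\varepsilon\sqrt{n/T},\quad \operatorname{Cov}(\xi_t\mid\mathcal G_t)\preceq C_0I,\quad \operatorname{tr}\operatorname{Cov}(\xi_t\mid\mathcal G_t)\le C_0n\varepsilon^2 .$$
*Then the estimators (2) satisfy*
$$E\sup_{\theta\in\Theta}\big\{|V_n(\theta)-V_0(\theta)|+|KL_n(\theta)-KL_0(\theta)|\big\}\le C\varepsilon, \tag{3}$$
*where $C$ depends only on $B$ and $C_0$.*

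*Proof.* See Appendix A.2.

The two measures of size are linked by a classical maximal determinant argument (Mityagin and Henkin, 1963).

**Lemma 3.** *If $\mathcal F$ is convex and symmetric about zero, and $k=\mathrm{sh}(\delta)$ is finite, then $d\{4(k+1)^2\delta\}\le k$.*

*Proof.* See Appendix A.3.

### 6.3 Upper and lower bounds for a general behavioral model

**Theorem 1.** *Under Assumptions 1–3, the estimators of Section 5 satisfy (3), with $\varepsilon$ given by (1). In particular, $\mathcal R(n,T)\le C\varepsilon$.*

*Proof.* See Appendix A.4.

The nuisance has about $Td(\delta)$ parameters, but (1) pays for only $d(\delta)$ of them. The horizon acts mainly by setting the resolution $\delta\approx T^{-1/2}$. The next theorem shows that this resolution is needed even for a stationary standard of care.

**Theorem 2.** *There are an absolute constant $C$ and a constant $c_0>0$, depending only on $B$, such that*
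$$\mathrm{sh}(T^{-1/2})\ge Cn\log^2n\quad\Longrightarrow\quad\mathcal R_{\rm stat}(n,T)\ge c_0 .$$

*Proof.* See Appendix A.6.

### 6.4 The number of patients

Fix an accuracy $\varepsilon_0\in(0,c_0)$. Let $n^*(T)$ be the smallest $n$ with $\mathcal R(n,T)\le\varepsilon_0$. In the next theorem, $T$ is large and the constants may also depend on $\mathcal F$, $K$ and $\varepsilon_0$.

**Theorem 3.** *Let $\mathcal F$ be convex and symmetric about zero.*

*(i) The number $n^*(T)$ is bounded by a power of $\log T$ if and only if $d(\delta)$ is bounded by a power of $\log(1/\delta)$ as $\delta\to0$. Likewise, $n^*(T)=T^{o(1)}$ if and only if $d(\delta)\le\delta^{-o(1)}$.*

*(ii) If $d(\delta)\asymp\log^m(1/\delta)$ for some $m>0$, then*
$$c\,\frac{(\log T)^m}{(\log\log T)^2}\le n^*(T)\le C(\log T)^m\log\log T .$$

*(iii) If $\mathcal F$ is the unit Hölder ball of smoothness $\kappa>0$ on $[0,1]^m$, then*
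$$c\,\frac{T^{m/(2\kappa)}}{\log^2T}\le n^*(T)\le C\,T^{m/(2\kappa)}\log T .$$

*All three statements also hold when $\mathcal R$ is replaced by $\mathcal R_{\rm stat}$.*

*Proof.* See Appendix A.7.

Part (ii) covers the real functions on $[-1/2,1/2]^m$ that extend holomorphically to the unit polydisc with modulus at most one. Widths of such analytic classes are classical (Pinkus, 1985). In both (ii) and (iii), assuming stationarity saves at most a factor of order $\log^3n^*(T)$.

### 6.5 The exact rate in the logistic model

In the logistic model $d(0)\le K$, so the horizon enters (1) only through $\log\log T$. This factor cannot be removed.

**Theorem 4.** *Fix $a>0$. In the logistic model, for all $K\ge1$, $T\ge T_0(a)$ and $n\le(\log T)^a$,*
$$\mathcal R(n,T)\asymp\min\Big\{1,\sqrt{\frac{K\log\log T}{n}}\Big\},$$
*with constants depending only on $a$ and $B$. The lower bound holds even if the optimal $\theta$ is known to have a single nonzero coordinate.*

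*Proof.* See Appendix A.8.

Hence, for each $K$ and each small $\varepsilon_0$, we have $n^*(T)\asymp K\varepsilon_0^{-2}\log\log T$ once $T$ is large. The constants depend only on $B$.

The suggested policy tells providers how to adjust their own odds of treatment. One could instead return a fully specified policy, for example by adding the change to estimated behavioral coefficients. That is much more expensive, by a missing mass argument of the kind used by Rajaraman et al. (2020).

**Proposition 1.** *In the logistic model, let $K\le n\le10^{-5}KT$. Consider any rule that maps the data to a fully specified policy. There is a law under which the standard of care has value at least $0.97$ and the returned policy has expected value at most $0.15$.*

*Proof.* See Appendix A.9.

## 7 Inference for policy coefficients

Fix $\alpha\in(0,1)$ and put $h_\alpha=C\varepsilon/\alpha$, with $C$ from (3). By Markov's inequality, with probability at least $1-\alpha$, both errors in (3) are at most $h_\alpha$ throughout $\Theta$. On this one event, the following statements hold.

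- The interval $V_n(\theta)\pm h_\alpha$ covers $V_0(\theta)$ for every $\theta$, however it was selected.
- Every $\theta$ with $V_n(\theta)-V_n(0)>2h_\alpha$ improves on the standard of care.
- For all $\gamma,\lambda\ge0$ and every $\Theta'\subset\Theta$, each maximizer of $W_0$ over $\Theta'$ lies in
$$\Big\{\theta\in\Theta':W_n(\theta)\ge\sup_{\Theta'}W_n-2(1+\gamma)h_\alpha\Big\}.$$

The last statement follows from $|W_n-W_0|\le(1+\gamma)h_\alpha$. The tuning parameters and the set of changed coefficients may therefore be chosen from the same data. Neither a unique maximizer nor a nonsingular Hessian is needed.

The proofs of Theorems 2 and 4 show that the regret is of the stated order with probability at least $1/3$. Maximizing the center of a band that covers $V_0$ gives regret at most the band's width. Thus, in the setting of Theorem 4, no uniformly valid 95% band of fixed width is narrower than ours by more than a constant factor.

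## 8 Discussion

The number of patients needed to learn a change to the standard of care depends on the complexity of a single stage of current practice. For the models of Theorem 3, variation in practice from stage to stage adds little to this number. In the logistic model, a change can be learned and certified from far fewer patients than it takes to reproduce current practice.

There are several limitations. The results are statistical: computing $p$ as written takes time exponential in $n$, and the constants make the band conservative. For general convex models in which $d(\delta)$ grows polynomially, our bounds can differ by a power of $T$. The exact rate of Theorem 4 is proved only for very long horizons, although its upper bound, Theorem 1, holds at every horizon. Finally, as in any observational analysis, the causal interpretation requires that there be no unmeasured confounding.

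## A Appendix

We use the following fact twice. Let $\phi(x)=\log(1+e^x)$, so that $\phi''\le1/4$. If an action has log odds $\eta$, the likelihood ratio for log odds $\eta+f$ has second moment
$$\exp\{\phi(\eta+2f)-2\phi(\eta+f)+\phi(\eta)\}\le\exp(f^2/4). \tag{4}$$

### A.1 Proof of Lemma 1

Write $P_\eta$ for the law of $A$, so that $P_\eta(a)\propto\exp(\eta^\top a)$, and put $\pi=\operatorname{expit}(\eta)$.

The seminorm $\|\cdot\|_*$ is a norm on $U$, and $\|a\|_*=\|\Pi a\|_*\le2N\Lambda$ on $\{0,1\}^N$. A volume comparison shows that there are at most $(1+4N\Lambda)^d$ cells.

If $a$ and $a'$ lie in one cell $Q$, then $|\eta^\top(a-a')|\le2+\|\eta-u\|_1\le3$. Hence, for any $g\ge0$,
$$e^{-3}\operatorname{avg}_Qg\le E\{g(A)\mid A\in Q\}\le e^3\operatorname{avg}_Qg, \tag{5}$$
where $\operatorname{avg}_Q$ is the unweighted average over $Q$.

*Part (ii).* On each cell, $v^\top(p(a)-\pi)$ is the least squares projection of $v^\top(a-\pi)$, since the regression space contains the constants. Projection reduces the mean square. Using (5) twice gives $E(v^\top\xi)^2\le e^6\|v\|^2/4$.

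*Part (i).* Let $Q$ have center $a_Q$. On $Q$,
$$P_u(a)=P_u(a_Q)\exp\{u^\top(a-a_Q)\},\qquad|u^\top(a-a_Q)|\le1 .$$
The degree-$D$ Taylor polynomial of this exponential is a polynomial in $\Pi a$, so it is orthogonal on $Q$ to $p_i(a)-a_i$. The Taylor remainder is at most $e/(D+1)!\le e2^{-D}$. Also, $\operatorname{avg}_Q|p_i-a_i|\le1$ and $|Q|P_u(a_Q)\le eP_u(Q)$. Summing over the cells gives
$$|E_u\{p_i(A)-A_i\}|\le e^22^{-D}.$$
For a unit vector $v$, Cauchy–Schwarz, part (ii) and (4) give
$$|(E_\eta-E_u)\,v^\top(p(A)-A)|\le C\{\exp(\|\eta-u\|^2/4)-1\}^{1/2}\le C\|\eta-u\| .$$
Since $E\xi=E_\eta\{p(A)-A\}$, part (i) follows.

*Part (iii).* Let $q(a)$ be $p(a)$ clipped to $[0,1]^N$ and rounded down to multiples of $1/N$. Then $\|a-q(a)\|^2\le\|a-p(a)\|^2+2$. On a cell, $q(a)$ is determined by the signs of the $N^2$ polynomials $p_i-j/N$, for $1\le i,j\le N$.

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995). It states that $M$ real polynomials of degree at most $D$ in $k\le M$ variables have at most $(8eDM/k)^k$ sign patterns in $\{-,0,+\}^M$. The range $\mathcal Q$ of $q$ therefore satisfies
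$$|\mathcal Q|\le(1+4N\Lambda)^d(8eDN^2)^d .$$
Define
$$Z(a)=\max_{y\in\mathcal Q\cup\{\pi\}}\{\|a-\pi\|^2-\|a-y\|^2\}\ge0 .$$
By Pythagoras, on every cell,
$$\operatorname{avg}_Q\|p-\pi\|^2=\operatorname{avg}_Q\{\|a-\pi\|^2-\|a-p\|^2\}\le\operatorname{avg}_QZ+2 .$$
Thus (5) gives $E\|\xi\|^2\le e^6(EZ+2)$.

Each term in the maximum equals $2(a-\pi)^\top(y-\pi)-\|y-\pi\|^2$. By Hoeffding's lemma, its exponential has mean at most one. Jensen's inequality then gives $EZ\le\log(|\mathcal Q|+1)$, which proves (iii). ∎

### A.2 Proof of Lemma 2

For $\pi\in[0,1]$, differentiation gives
$$0\le\psi\le f^2/8,\qquad|\partial_f\psi|\le|f|/4,\qquad|\partial_\pi\psi|\le f^2e^{|f|}/2. \tag{6}$$
All quantities in (3) are bounded, so we may assume $\varepsilon\le1$. Put $\ell=n\varepsilon^2$. Then $K\le\ell\le n$ and $E\|\xi_t\|^2\le C\ell$.

*Step 1: error in the log weights.* Let $\Delta_i(\theta)$ be the exponent in $w_{n,i}(\theta)$ minus $\log r_i(\theta)$. Write $X_{t,k}\in\mathbb R^n$ for the values of covariate $k$ at stage $t$. By (6),
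$$\sup_\Theta\|\Delta(\theta)\|\le B\max_k\Big\|T^{-1/2}\sum_tX_{t,k}\odot\xi_t\Big\|+\frac CT\sum_t\|\xi_t\| .$$
The last term has second moment at most $C\ell$. The conditional means of the $\xi_t$ contribute at most $C\sqrt\ell$ to the first term.

For the remainder, put $\tilde\xi_t=\xi_t-E(\xi_t\mid\mathcal G_t)$, $g_{t,k}=T^{-1/2}X_{t,k}\odot\tilde\xi_t$ and $M_{t,k}=\sum_{s\le t}g_{s,k}$. Each $M_{t,k}$ is a martingale in $t$ with $E\|M_{t,k}\|^2\le C\ell$, and $M_{t-1,k}$ is $\mathcal G_t$-measurable. Expanding the square,
$$\|M_{T,k}\|^2\le\frac1T\sum_t\|\tilde\xi_t\|^2+2N_k,\qquad N_k=\sum_tM_{t-1,k}^\top g_{t,k}.$$
The first sum does not depend on $k$ and has mean at most $C\ell$. The covariance bound gives
$$EN_k^2\le\frac CT\sum_tE\|M_{t-1,k}\|^2\le C\ell .$$
Hence $E\max_k|N_k|\le C\sqrt{K\ell}\le C\ell$, and
$$E\sup_\Theta E_n\Delta^2\le C\varepsilon^2. \tag{7}$$

*Step 2: the true weights.* Put $w=\min(r,1/\varepsilon)$. Iterating (4) gives $Er^2\le\exp(B^2/4)$, so $E(r-w)\le\varepsilon Er^2\le C\varepsilon$.

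Let $g_\theta$ be any of $Rw$, $w$, $\varepsilon w^2$ and $\sum_t\psi(f_t,\pi_t)$. It has second moment at most $C$ and is bounded by $C/\varepsilon$. By (6), it is Lipschitz in $\theta$ for the $\ell_1$ norm, with constant $C\Gamma/\varepsilon$, where
$$\Gamma=1+\Big\|T^{-1/2}\sum_tX_t(A_t-\pi_t)\Big\|_\infty,\qquad E\Gamma\le1+\sqrt K .$$
Take an $n^{-2}$-net of $\Theta$ with at most $(1+2Bn^2)^K\le e^{C\ell}$ points. Moving to the net costs at most $C\sqrt K/(\varepsilon n^2)\le C\varepsilon$ in expectation. Bernstein's maximal inequality on the net gives
$$E\sup_\Theta|E_ng_\theta-Eg_\theta|\le C\Big(\sqrt{\ell/n}+\frac{\ell}{n\varepsilon}+\varepsilon\Big)\le C\varepsilon. \tag{8}$$
The choice $g_\theta=\varepsilon w^2$ shows that $E\sup_\Theta E_nw^2\le C$.

*Step 3: combining the bounds.* Treating $|\Delta|\le1$ and $|\Delta|>1$ separately gives
$$|w_n-w|\le2w|\Delta|+\Delta^2/\varepsilon .$$
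By Cauchy–Schwarz and (7), $E\sup_\Theta E_n|w_n-w|\le C\varepsilon$. Together with Step 2, this bounds the expected suprema of $|E_n(Rw_n)-V_0|$ and $|E_nw_n-1|$ by $C\varepsilon$. Since $0\le V_n\le1$ and
$$V_n-V_0=\{E_n(Rw_n)-V_0\}+V_n(1-E_nw_n),$$
the bound for the value follows.

Finally, by (6), replacing $\pi_t$ by $\bar p_t$ changes $E_n\sum_t\psi$ by at most $CT^{-1}\sum_t\|\xi_t\|/\sqrt n$. This has mean at most $C\varepsilon$, and (8) completes the proof. ∎

### A.3 Proof of Lemma 3

Let $D_j$ be the supremum of $|\det(g_i(s_l))_{i,l\le j}|$ over functions $g_i\in\mathcal F$ and states $s_l$, with $D_0=1$. If $D_{k+1}=0$, then $\mathcal F$ spans at most $k$ dimensions and we are done. Otherwise, put $\rho=D_{k+1}/D_k$.

Choose a matrix of order $k+1$ whose absolute determinant is at least $D_{k+1}/2$. By Cramer's rule, the entries of its inverse are at most $2/\rho$ in absolute value. Every vector in $\{-\delta,\delta\}^{k+1}$ is therefore a combination of its rows, with coefficients of $\ell_1$ norm at most $2(k+1)^2\delta/\rho$. If this bound were at most one, convexity and symmetry would give $\mathrm{sh}(\delta)>k$. Hence $\rho<2(k+1)^2\delta$.

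Now choose $k$ functions and $k$ states with absolute determinant at least $D_k/2$. Interpolate any $g\in\mathcal F$ at these states from the span of these functions. The error at a further state is a determinant of order $k+1$ divided by the chosen determinant. It is thus at most $2\rho$. ∎

### A.4 Proof of Theorem 1

Given $\mathcal G_t$, the stage-$t$ actions are independent, with log odds $\eta=(\eta_t(S_{i,t}))_{i\le n}$. Some $u\in U$ has $\|\eta-u\|_\infty\le\delta$. It follows that $\|u\|_\infty\le2\Lambda$, $\|\eta-u\|_1\le1$ and $\|\eta-u\|\le\delta\sqrt n$.

We also have $2^{-D}\le1/(nT)\le\varepsilon/\sqrt T$ and $\log(2n\Lambda D)\le C\log(n\Lambda\log T)$. Lemma 1 therefore supplies the hypotheses of Lemma 2 with an absolute $C_0$, and (3) follows. A maximizer of $V_n$ has regret at most $2\sup_\Theta|V_n-V_0|$. ∎

### A.5 Sensitivity to cumulative treatment

Both lower bounds use the following calculation.

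**Lemma 4.** *Let $A_1,\dots,A_L$ be independent, with log odds $y_t+z$ of absolute value at most $B+1$. Let $Y=L^{-1/2}(\sum_tA_t-y_0)$ for a constant $y_0$. Then*
$$\frac{d}{dz}E\tanh Y\ge c\sqrt L\,\exp(-2E|Y|).$$

*Proof.* The derivative equals $\sum_t\operatorname{Var}(A_t)\,E(\tanh Y^{t,1}-\tanh Y^{t,0})$, where $Y^{t,a}$ is $Y$ with $A_t$ set to $a$. Each variance is at least $c$. Since $\tanh'(y)\ge e^{-2|y|}$, each difference is at least $L^{-1/2}e^{-2|Y|-2}$. Jensen's inequality gives the result. ∎

### A.6 Proof of Theorem 2

We construct two priors on laws, indexed by $\sigma=\pm1$. Treating more is beneficial under one and harmful under the other.

*Step 1: frequencies and effect signs.* Put $J=\lceil\log_2n\rceil+22$ and $I=[1/(4J^2),1]$. For a polynomial $P$ of degree at most $J$, Markov's derivative inequality gives $\sup_{[0,1]}|P'|\le2J^2\sup_{[0,1]}|P|$. Consequently, $|P(0)|\le2\sup_I|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $I$, of total variation at most 2, with $\int P\,d\nu=P(0)$ for all such $P$.

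Let $\mu$ have law proportional to $x^{-1}|\nu|(dx)$, and let $\tau\in\{-1,1\}$ be the sign of $\nu$ at $\mu$. Then
$$E(\tau\mu)\ge E\mu/2,\qquad E(\tau\mu^k)=0\quad(2\le k\le J+1). \tag{9}$$
Let $N=\lceil10^4n/E\mu\rceil$ and $\bar\mu=NE\mu$. Then $10^4n\le\bar\mu\le10^4n+1$ and $N\le Cn\log^2n$.

*Step 2: the priors.* By hypothesis, there are states $s_1,\dots,s_N$ that are shattered at level $T^{-1/2}$. Draw independent copies $(\mu_j,\tau_j)$ of $(\mu,\tau)$ and independent fair signs $Z_j$. Choose $\eta\in\mathcal F$ with $\eta(s_j)=Z_j/\sqrt T$, and use it at every stage.

A patient has type $j$ with probability $\mu_j/\sum_l\mu_l$. For this patient, $S_t=s_j$ and $X_t=e_1$ at every stage. With $Y=T^{-1/2}\sum_t(A_t-1/2)$, the return is Bernoulli with mean
$$\frac12+\frac{\sigma\tau_j}{4}(\tanh Y-Z_j).$$

*Step 3: regret.* We have
$$V_0(\theta)-V_0(0)=\sigma\sum_{z=\pm1}\omega_zG_z(\theta_1),\qquad\omega_z=\frac{\sum_j\mu_j\tau_j1\{Z_j=z\}}{\sum_j\mu_j},$$
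where $4G_z(\theta_1)$ is the change in $E\tanh Y$ for a type with $Z_j=z$. Here $G_z(0)=0$. Since $E|Y|\le1/2+(B+1)/4$, Lemma 4 gives $G_z'\ge c$ on $[-B,B]$.

The numerator of $\omega_z$ has mean at least $\bar\mu/4$, and the denominator has mean $\bar\mu$. Both have variance at most $\bar\mu$. By Chebyshev's inequality, $\min_z\omega_z\ge1/16$ with probability at least $0.99$. On this event, every $\theta$ with $\sigma\theta_1\le0$ has regret at least $c$, by comparison with $\sigma Be_1$.

*Step 4: the data barely depend on $\sigma$.* Generate independently a $\mathrm{Poisson}(\mu_j)$ number of patients of each type $j$. The total has mean $\bar\mu$ and variance at most $2\bar\mu$, so it is at least $n$ with probability at least $0.99$. On that event, $n$ patients chosen at random form an ordinary sample, to which we apply the estimator. Otherwise we return zero. Under either prior, the data from different types are independent.

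Suppose that type $j$ has exactly one patient. The likelihood of that patient's actions is proportional to $\exp(Z_jY)$, so $E(Z_j\mid\text{actions})=\tanh Y$. The return is then a fair coin independent of the actions, whatever the value of $\sigma\tau_j$.

For larger counts, the law of the data given the count and $\sigma\tau_j$ is the same under both priors. The total variation distance between the two laws of the data is therefore at most
$$N\sum_{k\ge2}\Big|E\,\frac{\tau e^{-\mu}\mu^k}{k!}\Big|\le\bar\mu\sum_{l\ge J+2}\frac{2^l}{l!}\le\bar\mu\,e^42^{-J-2}<0.04 .$$
For the first inequality, expand $e^{-\mu}$ and use (9) together with $|E\tau\mu^l|\le E\mu$.

Thus, for some $\sigma$, the estimator has $\sigma\theta_{n,1}\le0$ with probability at least $0.48$. After removing the two exceptional events, its regret is at least $c$ with probability at least $0.46$. The same must hold under some law in the support of that prior. ∎

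### A.7 Proof of Theorem 3

Since $\mathcal R_{\rm stat}\le\mathcal R$, it suffices to prove the upper bounds for $\mathcal R$ and the lower bounds for $\mathcal R_{\rm stat}$.

Put $k_T=\mathrm{sh}(T^{-1/2})$ and $d_T=2+d(cT^{-1/2})$, with $c$ small. Theorems 1 and 2 give
$$c\,\frac{k_T}{\log^2(k_T+2)}\le n^*(T)\le Cd_T\log(d_T\log T). \tag{10}$$
The upper bound is valid whenever it is at most $\sqrt T$, since then $n\delta\le1$. If $k_T$ is infinite, so is $n^*(T)$. By Lemma 3, either $4(k_T+1)^2>T^{1/4}$ or $k_T\ge d(T^{-1/4})$. Together with (10) and the monotonicity of $d$, this proves (i) and (ii).

For (iii), disjoint smooth bumps give $\mathrm{sh}(\delta)\ge c\delta^{-m/\kappa}$ for small $\delta$. The lower bound then follows from (10).

For the upper bound, fix a small $\varepsilon$ and put $\delta=\varepsilon/\sqrt T$. Partition $[0,1]^m$ into $O(\delta^{-m/\kappa})$ cubes, on each of which every member of $\mathcal F$ is within $\delta$ of a polynomial of degree less than $\kappa$. At each stage, divide the patients in each cube into as few blocks as possible of size at most $1/\delta$. This gives $O(\delta^{-m/\kappa}+n\delta)$ blocks.

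Apply Lemma 1 within each block, with $U$ given by these polynomials and $D=\lceil\log_2(nT)\rceil$. The blocks are independent given $\mathcal G_t$, so the first two hypotheses of Lemma 2 hold with an absolute $C_0$. For $n$ polynomial in $T$, the trace is $O\{(\delta^{-m/\kappa}+n\delta)\log T\}$. This is at most $n\varepsilon^2$ when $n=\lceil CT^{m/(2\kappa)}\log T\rceil$ and $C$ and $T$ are large. Lemma 2 completes the proof. ∎

### A.8 Proof of Theorem 4

For the upper bound, we may assume $K\le n$ and apply Theorem 1 with $\delta=0$ and $\Lambda=K$.

For the lower bound, put
$$k=\Big\lfloor\tfrac13\log_2\log T\Big\rfloor,\quad M=2^k,\quad G=\Big\lceil\frac{2^{6a+1}en}{Kk}\Big\rceil,\quad L=\lfloor T/G\rfloor .$$
For large $T$, we have $M\le(\log T)^{1/3}$, $n\le2^{6ak}$ and $L\ge\sqrt T$. All $o(1)$ terms below are uniform in $K$ and in $n\le(\log T)^a$.

*Step 1: the priors.* Divide the first $GL$ stages into $G$ periods of length $L$. Put $v_1=e_1$ and $v_j=e_1+e_j$ for $2\le j\le K$. Each patient independently draws a uniform period, a uniform type $j\le K$, and $x$ uniform on $[1/2,1]$. The state is $xv_j$ during that period and zero otherwise. Call a pair consisting of a period and a type a *group*.

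For each group independently, draw $h$ uniformly from the simplex of probability vectors on $\{0,1/M,\dots,(M-1)/M\}$. At each stage $t$ of the group's period, draw $\beta_{t,j}$ independently from $h$. Define $b_t$ by $b_t^\top v_j=\beta_{t,j}$ for all $j$, which gives $\|b_t\|_\infty\le1$. Set $b_t=0$ for $t>GL$.

Summing over the patient's period, and using the $h$ of the patient's group, put
$$Y=L^{-1/2}\sum_t\Big\{A_t-\sum_\beta h(\beta)\operatorname{expit}(\beta x)\Big\}.$$
Under the prior indexed by $\sigma=\pm1$, the return is Bernoulli with mean $(1+\sigma\tanh Y)/2$.

*Step 2: regret.* For fixed parameters, let $\zeta_j$ be the average, over periods and $x$, of the absolute behavioral mean of $Y$ for type $j$. Because the $\beta_{t,j}$ are independent draws from $h$, the prior mean of $\zeta_j$ is at most $1/2$. Hence $K^{-1}\sum_j\zeta_j\le5$ with prior probability at least $0.9$.

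Given the period, the type and $x$, the variance of $Y$ is at most $1/4$. Any $\theta\in\Theta$ shifts its mean by at most $B/4$. Lemma 4 and Jensen's inequality give
$$V_0(\theta)-V_0(0)=\frac\sigma K\sum_jI_j(\theta^\top v_j),\qquad I_j(0)=0,\qquad I_j'\ge c\sqrt{L/T}\,e^{-2\zeta_j}\ \text{ on }[-B,B].$$
The vector $\sigma Be_1$ maximizes every term $\sigma I_j(\theta^\top v_j)$.

Call $\theta$ *wrong* if $\sigma\theta^\top v_j\le0$ for at least half of the types. On the event above, the average of $\zeta_j$ over those types is at most 10. By Jensen's inequality again, a wrong $\theta$ has regret at least
$$c\sqrt{L/T}\ge c\,(2G)^{-1/2}\ge c\min\{1,\sqrt{Kk/n}\}.$$
Every $\theta$ is wrong for at least one $\sigma$. It therefore suffices to show that the two laws of the data are $o(1)$ apart in total variation. The regret bound then holds, for some $\sigma$, with probability at least $0.4-o(1)$.

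*Step 3: one group.* The probability that some group has more than $k$ patients is at most
$$n\binom nk(KG)^{-k}\le n\Big(\frac{en}{kKG}\Big)^k\le2^{-k}.$$
Suppose that no group does. Then, except with probability $4n3^ke^{-M}=o(1)$, the subset sums of the $x$ values within each group are separated by at least $e^{-M}$. Condition on group memberships and $x$ values with these properties. The groups are then independent, and actions outside a patient's period are independent fair coins.

Fix a group with $N\le k$ patients. For $y\in\{0,1\}^N$, put $z_y=\sum_iy_ix_i$. Define the $2^N\times M$ matrix
$$P_{y,\beta}=\frac{\exp(\beta z_y)}{\prod_i\{1+\exp(\beta x_i)\}} .$$
Its columns sum to one. Its denominators are at most $M^2$, so its entries are at least $M^{-2}$.

Apart from the denominators, the first $2^N$ columns form a Vandermonde matrix with nodes $\exp(z_y/M)\in[1,e]$. These nodes are separated by at least $e^{-M}/M$. Lagrange's formula bounds the entries of the inverse by $(4Me^M)^M$. Hence $P$ has a right inverse $\Psi$ with
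$$\|\Psi\|_{\infty\to\infty}\le\exp(CM^2)=T^{o(1)}.$$

*Step 4: a reflection that reverses the effect.* Integrate out the $\beta_{t,j}$. Given $h$, the group's $L$ action vectors are independent with law $q=Ph$. Let $\hat q$ be their empirical distribution. For patient $i$,
$$Y_i=\sqrt L\sum_yy_i(\hat q_y-q_y).$$
Holding the actions fixed, define
$$h'=h+2\Psi(\hat q-Ph).$$
Then $q'=Ph'$ equals $2\hat q-q$. It follows that the entries of $h'$ sum to one and that $(h')'=h$. The map is thus an affine involution of the hyperplane containing the simplex, and it preserves Lebesgue measure there.

The map also changes every $Y_i$ to $-Y_i$. Given the actions, the returns therefore have the same law under $(h,\sigma)$ as under $(h',-\sigma)$.

Let $\mathcal E$ be the event that $\|\hat q-q\|_\infty\le L^{-2/5}$ and $\min_\beta h(\beta)\ge L^{-1/5}$. We have $E\|\hat q-q\|^2\le1/L$, and each $h(\beta)$ has a $\mathrm{Beta}(1,M-1)$ law. So $\mathcal E$ fails with probability at most $(1+M^2)L^{-1/5}$.

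On $\mathcal E$, for large $T$, we have $\|h'-h\|_\infty\le L^{-1/5}$. Thus $h'$ lies in the simplex and has the same prior density as $h$. With $\Delta=\hat q-q$, the log likelihood ratio of the actions under $h'$ against $h$ is
$$L\sum_y\hat q_y\log\frac{\hat q_y+\Delta_y}{\hat q_y-\Delta_y}=2L\sum_y\Delta_y+O\Big(L\sum_y\frac{|\Delta_y|^3}{\hat q_y^2}\Big)=O(M^5L^{-1/5}),$$
because $\sum_y\Delta_y=0$ and $\hat q_y\ge M^{-2}/2$.

Let $Q_\sigma$ be the joint law of $h$ and the group's data. Changing variables from $h$ to $h'$ shows that, for any event $\mathcal D$ determined by the data,
$$Q_{-\sigma}(\mathcal D)\ge(1-CM^5L^{-1/5})\,Q_\sigma(\mathcal D\cap\mathcal E).$$
The group therefore contributes at most $CM^5L^{-1/5}$ to the total variation distance. There are at most $n$ nonempty groups, and $nM^5T^{-1/10}=o(1)$. ∎

### A.9 Proof of Proposition 1

Put $\rho=1/(100n)$ and $\mu=KT\rho\ge1000$. Let the states be independent over time, equal to each $e_j$ with probability $\rho$ and to zero otherwise. Draw the $b_{t,j}$ as independent fair signs. The return, revealed only at the end, is
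$$R=1\{Y\ge\mu/4\},\qquad Y=\sum_t(b_t^\top S_t)(2A_t-1).$$
For every choice of signs, $Y$ has behavioral mean $\mu\tanh(1/2)>0.46\mu$ and variance at most $\mu$. By Chebyshev's inequality, the standard of care has value at least $0.97$.

Call $(t,j)$ *seen* if some training patient has $S_t=e_j$. This has probability at most $0.01$. Now run the returned policy on a new patient. The contribution of seen pairs to $Y$ has expected absolute value at most $0.01\mu$.

Given the data and the new patient's states and actions, the unseen signs remain independent and fair. Their contribution thus has mean zero and variance at most $\mu$. For $Y\ge\mu/4$, one of the two contributions must be at least $\mu/8$. Hence
$$P(Y\ge\mu/4)\le0.08+64/\mu<0.15 .$$
This bound is an average over the signs, so it holds for at least one choice of them. ∎
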